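\documentclass[final,5p,times,twocolumn]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{hyperref}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{col}{Corollary}
\newtheorem{rem}{Remark}

\newenvironment{definition}[1][Definition]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\end{trivlist}}
\newenvironment{pf}[1][Proof]{\begin{trivlist}
\item[\hskip \labelsep {\itshape #1.}]}{\hfill$\square$\end{trivlist}}

\biboptions{authoryear}

\begin{document}

\begin{frontmatter}

\title{The Query Complexity of Tolerant Convexity Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The problem of estimating the best accuracy attainable in a family of classifiers arises whenever a model has to be chosen before it is trained. For convex sets in $\mathbb{R}^n$ it is known as tolerant convexity testing. Under the Gaussian distribution it can be solved by learning from $2^{\widetilde O(\sqrt n)}$ random examples, whereas the known lower bound is $2^{\Omega(n^{1/4})}$ and applies only to queries fixed in advance. We show that learning is essentially optimal. For every $0<\varepsilon<1/2$ there is a constant $\varepsilon'>\varepsilon$ such that $2^{\Omega(\sqrt n)}$ membership queries are needed to distinguish sets within distance $\varepsilon$ of a convex set from sets at distance at least $\varepsilon'$ from all convex sets, even if the queries are {\em adaptive}. For the uniform distribution in a ball the bound is $2^{\Omega(n)}$. Both exponents are sharp up to logarithmic factors. The proof encodes an exponentially large system of linear equations in the overlaps of caps that together occupy a constant fraction of the measure.
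\end{abstract}

\end{frontmatter}

\section{Introduction}

Every family of classifiers has a limit of accuracy on a given task. It is useful to know this limit before paying for training. The {\em problem of tolerant testing}, introduced by \cite{PRR2006}, is to decide from a few labels whether the least error in the family is at most $\varepsilon$ or at least $\varepsilon'$. For several families this is much cheaper than finding a good classifier \citep{BlumHu2018,KongValiant2018}. For example, intersections of $k$ half-spaces in Gaussian space can be tested with a number of queries that is quasi-polynomial in $k$ and independent of the dimension \citep{DMN2021}.

Convex sets form the family obtained when the number of half-spaces is unrestricted. Testing of convexity in high dimension was first studied by \cite{RV2004}. \cite{KOS2008} proved that, under the Gaussian distribution and for fixed accuracy, convex sets can be learnt agnostically from $2^{\widetilde O(\sqrt n)}$ examples. \cite{CFSS2017} turned this learner into a tester and showed that $2^{\Omega(\sqrt n)}$ labels are necessary if the algorithm only sees random points. An algorithm that chooses its points may be far more powerful. The first lower bounds for such algorithms are due to \cite{CDNSW2025}. They proved that tolerant testing requires $2^{\Omega(n^{1/4})}$ queries, for some constants $\varepsilon<\varepsilon'$, provided that all queries are chosen before any answer is seen. For adaptive algorithms this yields only $\Omega(n^{1/4})$. Two questions remained: whether the exponent is $n^{1/4}$ or $\sqrt n$, and whether adaptivity can reduce the cost to a polynomial.

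In this work, we answer both questions: {\it estimation of the distance to convexity within a small constant error requires $2^{\Omega(\sqrt n)}$ adaptive queries under the Gaussian distribution, and $2^{\Omega(n)}$ adaptive queries under the uniform distribution in a ball.} Up to logarithmic factors in the exponent, no strategy of querying is better than learning from random examples.

The earlier lower bounds rely on the random polytope of \cite{Nazarov2003} and on the fact that its facets are unknown to the tester. An adaptive tester can search for these facets. In our construction all hyperplanes may be disclosed. The unknown is a system of equations modulo 2, each query reveals at most one equation, and the distance to convexity tells whether the system is solvable. Systems in which all small subsystems are independent were used for lower bounds in graph testing by \cite{BOT2002}. The main difficulty is to place such a system in Euclidean space without losing all but a vanishing part of the measure. We do this with covering graphs from the theory of metric embeddings \citep{AGS2012,Ostrovskii2012}, and then fill the space with exponentially many randomly rotated copies of the resulting configuration.

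\section{Preliminaries}

\subsection{Notation}

We write $(\bx,\by)$ and $\|\bx\|$ for the Euclidean inner product and norm. The letter $\mu$ denotes one of two probability measures on $\Real^n$: the standard Gaussian measure, or the uniform distribution in the ball of radius $\sqrt n$ centred at the origin. Both are log-concave and invariant under rotations. A {\em cap} is a closed half-space that does not contain the origin. The largest size of an independent set of vertices in a graph $G$ is $\alpha(G)$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log n$.

\subsection{Distance to Convexity}

For measurable $S\subset\Real^n$ let $\dist(S)$ be the infimum of $\mu(S\triangle K)$ over all convex sets $K$.

\begin{definition}
An {\em $(\varepsilon,\varepsilon')$-tester} is a randomised algorithm that asks whether points of its choice belong to $S$, accepts with probability at least $2/3$ if $\dist(S)\leq\varepsilon$, and rejects with probability at least $2/3$ if $\dist(S)\geq\varepsilon'$. Each query may depend on all previous answers.
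\end{definition}

A convex set cannot contain two points and miss their midpoint. This relates fitting of convex sets to independent sets in graphs (cf. the hardness results for finite point sets of \cite{ALP2022}). Log-concavity extends the relation to regions of positive measure.

\begin{prop}\label{Prop:cover}
Let $G$ be a graph on a finite set $V$. Let $P_v$, $v\in V$, be convex sets of the same measure $\nu$, and for every edge $vw$ let $Q_{vw}$ be a measurable set containing $(P_v+P_w)/2$. Then for every convex $K$
\[
\sum_v\mu(P_v\setminus K)+\sum_{vw}\mu(Q_{vw}\cap K)\geq \nu\,(|V|-\alpha(G)).
\]
\end{prop}

\begin{pf}
Put $\nu_v=\mu(P_v\cap K)$. The set $Q_{vw}\cap K$ contains the Minkowski average of $P_v\cap K$ and $P_w\cap K$. By log-concavity \citep{Prekopa1971}, its measure is at least $\sqrt{\nu_v\nu_w}\geq\min(\nu_v,\nu_w)$. Hence the left-hand side is at least
\[
\int_0^\nu\big(\#\{v:\nu_v\leq y\}+\#\{vw:\nu_v,\nu_w>y\}\big)\,dy .
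\]
If we delete the vertices with $\nu_v\leq y$ and one end of each remaining edge, an independent set is left. So the integrand is at least $|V|-\alpha(G)$.
\end{pf}

\subsection{Measure of Caps}

A uniform random point of the unit ball in $\Real^n$ has projection greater than $y\in(0,1)$ on a given unit vector with probability at most $\frac12(1-y^2)^{n/2}$. This is the estimate behind the separation theorem for the ball in \cite{GorbanTyukin2017}. Let $f$ be the density of one coordinate under $\mu$ and $F(y)=\int_y^\infty f$. The estimate and its Gaussian counterpart give $F(y)\leq\frac12e^{-y^2/2}$ for $y\geq0$.

Fix $1\leq L\leq n/8$ and put $p=F(\sqrt L)$. The function $-(\ln f)'(y)$ equals $y$ for the Gaussian measure and $(n-1)y/(n-y^2)$ for the ball. It is at least $\sqrt L$ for $y\geq\sqrt L$ in the support, and therefore
\begin{equation}\label{Eq:overshoot}
F\big(\sqrt L+2/\sqrt L\big)\leq e^{-2}p .
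\end{equation}
It is at most $4\sqrt L$ on $[\sqrt L,2\sqrt L]$. Integration over this interval gives $p\geq f(\sqrt L)/(5\sqrt L)$. The ratio $f/F$ is non-decreasing because $f$ is log-concave, so
\begin{equation}\label{Eq:hazard}
-(\ln F)'(y)=\frac{f(y)}{F(y)}\leq5\sqrt L\quad\mbox{for } y\leq\sqrt L .
\end{equation}
In particular,
\begin{equation}\label{Eq:p}
\tfrac12e^{-5L}\leq p\leq e^{-L/2}.
\end{equation}

Finally, let $\|\bu\|^2=L$ and condition on any value of $(\bu,\bx)$ that is at least $L$. The component $\bx^\perp$ of $\bx$ orthogonal to $\bu$ is then either standard Gaussian or uniform in an $(n-1)$-dimensional ball of radius at most $\sqrt{n-1}$. The same cap estimate shows that for $\by\neq0$ and $y\geq0$
\begin{equation}\label{Eq:perp}
\mathbf{P}\big(|(\by,\bx^\perp)|>y\|\by\|\big)\leq e^{-y^2/2}.
\end{equation}

\section{Main Results}

We state the lower bound in a form that also records the number of facets.

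\begin{theorem}\label{Th:main}
There is an absolute constant $c>0$ with the following property. Let $0<\varepsilon<1/2$ and
\begin{equation}\label{Eq:gap}
\varepsilon'=\varepsilon+c\min(\varepsilon,1/2-\varepsilon).
\end{equation}
Let $k\geq k_0(\varepsilon)$, and assume that $k\leq2^{\sqrt n}$ if $\mu$ is Gaussian and $k\leq2^n$ if $\mu$ is uniform in the ball. Suppose that an adaptive algorithm accepts, with probability at least $2/3$, every set within distance $\varepsilon$ of an intersection of at most $k$ half-spaces, and rejects, with probability at least $2/3$, every set $S$ with $\dist(S)\geq\varepsilon'$. Then it makes more than $k^c$ queries in the worst case.
\end{theorem}

The proof uses four auxiliary statements. The first two construct graphs whose independence number is hard to estimate. The other two represent these graphs by caps.

Two caps of small measure overlap substantially only if their normals are close. We therefore need a graph that lies in Euclidean space with short edges and has a bounded number of vertices near each vertex. It must also have no small dense subgraphs. An expander does not suit us, since any embedding with short edges puts most of its vertices in a bounded ball. A suitable cover of an expander has all the required properties.

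Fix $\Delta$ such that $\Delta-1$ is a prime congruent to 1 modulo 4, and so large that the numbers
\[
s=\lceil20\Delta^{5/6}\rceil,\qquad r=\lceil s\log_2\Delta\rceil
\]
satisfy $r\leq\Delta/8$. For every large prime $\ell\equiv1\pmod{4(\Delta-1)}$, \cite{LPS1988} construct a $\Delta$-regular graph $H$ on $m=\ell(\ell^2-1)/2$ vertices with girth at least $2\log_{\Delta-1}\ell\geq\frac23\log_\Delta m$. All eigenvalues of its adjacency matrix $A$, apart from the simple eigenvalue $\Delta$, are at most $2\sqrt\Delta$ in absolute value. By the prime number theorem for progressions, the ratio of consecutive admissible values of $m$ tends to 1. Let $D=\Delta m/2$ be the number of edges of $H$, and put
\[
t=\lfloor m/\ln\Delta\rfloor,\qquad q=2^t .
\]

Choose a vertex $o$ of $H$. Call a set $\omega$ of edges of $H$ a {\em site with tip $h$} if its vertices of odd degree are exactly $o$ and $h\neq o$, or if it has no such vertices and $h=o$. We identify sites with vectors in $\{0,1\}^D$. Join a site $\omega$ to $\omega\triangle\{e\}$ for each of the $\Delta$ edges $e$ at its tip; the tip then moves along $e$. This defines a $\Delta$-regular graph $X$, the homology cover of $H$ modulo 2. Such covers were used by \cite{AGS2012} and \cite{Ostrovskii2012} to embed graphs of large girth in Hilbert space and in $\ell_1$. Let $N\leq2^D$ be the number of sites and $E$ the set of edges of $X$, so that $|E|=\Delta N/2$.

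\begin{prop}\label{Prop:graph}
(a) For each site and each $j\geq0$, at most $\Delta^{3j}$ sites are at Hamming distance $j$ from it.

(b) Every non-empty subgraph of $X$ with all degrees at least $s$ has more than $q$ edges.
\end{prop}

\begin{pf}
(a) The symmetric difference of two sites has odd degree only at their tips, and nowhere if the tips coincide. It splits into a possibly empty path from the first tip and edge-disjoint cycles. If it has $j$ edges, there are at most $2^j$ choices for the list of lengths and at most $\Delta^j$ choices for the steps. There are at most $3j/(2\log_\Delta m)$ cycles, so their starting vertices can be chosen in at most $\Delta^{3j/2}$ ways. The product is at most $\Delta^{3j}$.

(b) Give the edges of $H$ independent uniform signs $\sigma_e$, and let $A_\sigma$ be the signed adjacency matrix, as in the analysis of lifts by \cite{BiluLinial2006}. Let $\omega,\omega'$ have tips $h,h'$. Walks of length $t$ from $\omega$ to $\omega'$ correspond to walks from $h$ to $h'$ in $H$ that use exactly the edges of $\omega\triangle\omega'$ an odd number of times. Their number is
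\begin{equation}\label{Eq:walks}
\mathbf{E}\Big[(A_\sigma^t)_{hh'}\prod_{e\in\omega\triangle\omega'}\sigma_e\Big]\leq\mathbf{E}\|A_\sigma\|^t .
\end{equation}

For $\xi,\zeta\in\{-1,1\}^m$, the form $(\xi,A_\sigma\zeta)$ is a sum of $D$ independent centred terms in $[-2,2]$. By Hoeffding's inequality it exceeds $4m\sqrt\Delta$ with probability at most $e^{-4m}$. There are $4^m$ pairs $\xi,\zeta$. By bilinearity, with probability at least $1-e^{-2m}$,
\begin{equation}\label{Eq:light}
|(\xi,A_\sigma\xi)|\leq4m\sqrt\Delta\,\|\xi\|_\infty^2\quad\mbox{for all }\xi\in\Real^m .
\end{equation}
Assume (\ref{Eq:light}). We treat large and small entries separately, in the manner of \cite{FKS1989}. Write a unit vector as $\xi=\xi'+\xi''$, where $\xi'$ keeps the entries larger than $\Delta^{1/6}/\sqrt m$ in absolute value. Then $\|\xi'\|_1\leq\sqrt m\,\Delta^{-1/6}$. Denote by $|\xi|$ the vector of absolute values. The bound on the eigenvalues of $A$ gives
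\[
(|\xi'|,A|\xi|)\leq\frac{\Delta}{m}\|\xi'\|_1\|\xi\|_1+2\sqrt\Delta\leq3\Delta^{5/6},
\]
and hence
\[
|(\xi,A_\sigma\xi)|\leq|(\xi'',A_\sigma\xi'')|+2(|\xi'|,A|\xi|)\leq10\Delta^{5/6}.
\]
Thus (\ref{Eq:light}) implies $\|A_\sigma\|\leq s/2$. Always $\|A_\sigma\|\leq\Delta$, and $e^{-2m}\Delta^t\leq1$. So (\ref{Eq:walks}) is at most $2(s/2)^t$.

In a subgraph with all degrees at least $s$, at least $s^t$ walks of length $t$ leave a given site. They have at least $2^{t-1}$ different endpoints. The subgraph therefore has at least $s2^{t-2}>q$ edges.
\end{pf}

We now put equations on the edges of $X$, following the graph codes of \cite{Tanner1981} and \cite{SipserSpielman1996}. There are $\Delta$ vectors in $\mathbb{F}_2^r$ any $s$ of which are linearly independent. They can be chosen one at a time, since each choice has to avoid fewer than $\Delta^s\leq2^r$ sums. At every site $\omega$ assign these vectors to the $\Delta$ incident edges $e$, and denote them by $g_{\omega,e}$. For $b\in\mathbb{F}_2^E$ consider the system
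\begin{equation}\label{Eq:system}
g_{\omega,e}\cdot z_\omega+g_{\omega',e}\cdot z_{\omega'}=b_e,\qquad e=\omega\omega'\in E,
\end{equation}
with unknowns $z_\omega\in\mathbb{F}_2^r$. In the {\em planted ensemble} all $z_\omega$ are drawn independently and uniformly, and $b$ is defined by (\ref{Eq:system}). In the {\em uniform ensemble} $b$ is uniform in $\mathbb{F}_2^E$.

Let $V$ be the set of the $M=2^rN$ pairs $(\omega,z)$, where $\omega$ is a site and $z\in\mathbb{F}_2^r$. Let $G_b$ be the conflict graph on $V$ in the sense of \cite{FGLSS1996}: two distinct pairs are joined if they have the same site, or if their sites are adjacent and their values violate the corresponding equation.

\begin{prop}\label{Prop:ensembles}
In both ensembles, any $q$ or fewer bits $b_e$ are independent and uniform. In the planted ensemble $\alpha(G_b)=N$. In the uniform ensemble $\alpha(G_b)\leq15N/16$ with probability at least $1-e^{-|E|/10}$.
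\end{prop}

\begin{pf}
Suppose that the left-hand sides of (\ref{Eq:system}) over a non-empty set of edges sum to the zero form. At every site met by this set, the corresponding vectors $g_{\omega,e}$ sum to zero, so there are more than $s$ of them. By Proposition~\ref{Prop:graph}(b) the set has more than $q$ edges. Thus any $q$ forms are linearly independent, which proves the first assertion.

An independent set has at most one vertex over each site, and a solution of (\ref{Eq:system}) gives an independent set of size $N$. For uniform $b$, a fixed assignment violates fewer than $|E|/8$ equations with probability at most $e^{-9|E|/32}$. There are $2^{rN}\leq2^{|E|/4}$ assignments. So with the stated probability each of them violates at least $|E|/8=\Delta N/16$ equations. An independent set $I$ extends to an assignment that violates at most $\Delta(N-|I|)$ equations. Hence $N-|I|\geq N/16$.
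\end{pf}

Next we replace vertices by caps. For $v,w\in V$ let $d(v,w)$ be the Hamming distance between their sites. Call distinct $v,w$ {\em neighbours} if $d(v,w)\leq1$. Every edge of every $G_b$ joins neighbours. Colour $V$ so that distinct vertices with $d(v,w)<10$ have different colours. By Proposition~\ref{Prop:graph}(a), the greedy rule needs at most $2^r\Delta^{30}$ colours. Let $\boldsymbol{e}(v)$ be the coordinate unit vector indexed by the colour of $v$. Fix an absolute constant $a\geq3$ such that
\begin{equation}\label{Eq:a}
2^r\sum_{j\geq0}\Delta^{3j}\exp\big(-a^2\max(10,j)/200\big)\leq\tfrac14 .
\end{equation}
For $v=(\omega,z)$ define the concatenated vector
\[
\bu_v=a\big(\omega_1-\tfrac12,\ldots,\omega_D-\tfrac12;\ \sqrt5\,\boldsymbol{e}(v)\big).
\]
All these vectors have squared length $L=a^2(D/4+5)$. The quantity $\|\bu_v-\bu_w\|^2/a^2$ equals $d(v,w)$ if the colours agree and $d(v,w)+10$ otherwise. Therefore
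\begin{equation}\label{Eq:distances}
\begin{split}
&\|\bu_v-\bu_w\|^2\geq a^2\max(10,d(v,w))\ \mbox{ for }v\neq w,\\
&\|\bu_v-\bu_w\|^2\leq11a^2\ \mbox{ for neighbours}.
\end{split}
\end{equation}

Given a large $k$ as in Theorem~\ref{Th:main}, choose $H$ so that
\begin{equation}\label{Eq:L}
\tfrac1{12}\ln k\leq L\leq\tfrac16\ln k .
\end{equation}
Then $L\leq n/8$ for both measures, and $L\leq\sqrt n$ for the Gaussian one. Large $k$ forces $n$, $m$ and $N$ to be large. Since $D\leq L/2$ and the number of colours is bounded, we may regard the $\bu_v$ as vectors in $\Real^n$. Put $\tau=7a^2/2$ and
\[
l_v(\bx)=(\bu_v,\bx)-L,\qquad C_v=\{\bx:\ l_v(\bx)\geq-\tau\}.
\]
The cap $C_v$ lies at distance $y_0=\sqrt L-\tau/\sqrt L>0$ from the origin. By (\ref{Eq:hazard}),
\begin{equation}\label{Eq:cap}
\mu(C_v)=F(y_0)\leq e^{5\tau}p .
\end{equation}
For neighbours $v,w$ let $Q_{vw}$ be the set of points that belong to $C_v$ and $C_w$ and to no other of the $M$ caps.

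\begin{prop}\label{Prop:caps}
There are convex polyhedral sets $P_v$, $v\in V$, of measure $p/2$ such that $P_v$ lies in $C_v$, meets no other cap $C_w$, and $(P_v+P_w)/2\subset Q_{vw}$ for all neighbours $v,w$.
\end{prop}

\begin{pf}
Let $P_v'$ be defined by the linear inequalities
\[
\begin{split}
&l_v\geq0,\qquad l_w<-\tau\ \mbox{ for all }w\neq v,\\
&l_w\geq-2\tau\ \mbox{ for all neighbours $w$ of $v$}.
\end{split}
\]
It lies in $C_v$ and meets no other cap. For neighbours $v,w$, at the midpoint of a point of $P_v'$ and a point of $P_w'$ both $l_v$ and $l_w$ are at least $-\tau$, and all other functionals are less than $-\tau$. So the midpoint is in $Q_{vw}$. It remains to show that $\mu(P_v')\geq p/2$. One more half-space then reduces the measure to exactly $p/2$.

Condition on the event $l_v(\bx)\geq0$, which has measure $p$. Write $\bx=(1+l_v(\bx)/L)\bu_v+\bx^\perp$ and $\rho_w=\|\bu_w-\bu_v\|$. Since $(\bu_w,\bu_v)=L-\rho_w^2/2$,
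\[
l_w(\bx)=-\frac{\rho_w^2}{2}+\frac{(\bu_w,\bu_v)}{L}\,l_v(\bx)+(\bu_w-\bu_v,\bx^\perp).
\]
By (\ref{Eq:overshoot}), $l_v(\bx)>2$ has conditional probability at most $e^{-2}$. By (\ref{Eq:perp}), the last term exceeds $\rho_w^2/10$ in absolute value with probability at most $e^{-\rho_w^2/200}$. The sum of these probabilities over $w\neq v$ is at most $1/4$, by Proposition~\ref{Prop:graph}(a), (\ref{Eq:a}) and (\ref{Eq:distances}). So with conditional probability greater than $1/2$,
\[
-0.6\rho_w^2-2\leq l_w(\bx)\leq-0.4\rho_w^2+2\quad\mbox{for all }w\neq v .
\]
By (\ref{Eq:distances}), the upper bound is at most $-4a^2+2<-\tau$. For neighbours the lower bound is at least $-6.6a^2-2\geq-2\tau$. Hence $\bx\in P_v'$.
\end{pf}

The whole configuration has exponentially small measure. To obtain a constant measure we take exponentially many rotated copies. As for the random caps of \cite{Nazarov2003} and the random points of \cite{GorbanTyukin2017}, a union bound shows that a typical point of one copy is separated from all the others. This is the only step in which the two measures behave differently.

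\begin{prop}\label{Prop:copies}
For every $0<\delta<1$ there is $0<\beta_0\leq1/2$ such that the following holds for all large $k$. If $JMF(y_0)\leq\beta\leq\beta_0$, then there are $J$ rotated copies $U_1,\ldots,U_J$ of $\bigcup_vC_v$ with
\[
\sum_{j=1}^J\mu(U_j\cap O)\leq\delta\beta,
\]
where $O$ is the set of points covered by at least two copies.
\end{prop}

\begin{pf}
We first find a radius $R$ and a constant $c_0=c_0(\delta)\in(0,1]$ such that
\begin{equation}\label{Eq:radius}
\mu(\|\bx\|\geq R)\geq c_0,\qquad\mu(\|\bx\|>R\mid C_v)\leq\delta/2 .
\end{equation}
For the Gaussian measure take $R^2=n+2B\sqrt n$, where $B=16/\delta$. The first inequality follows from the central limit theorem. Given $C_v$, we have $\|\bx\|^2=Y^2+\chi^2_{n-1}$, where $Y$ is a standard normal variable conditioned on $Y\geq y_0$. By (\ref{Eq:hazard}),
\[
\mathbf{E}Y^2=1+y_0f(y_0)/F(y_0)\leq1+5L\leq6\sqrt n .
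\]
The inequalities of Markov and Chebyshev bound the second probability in (\ref{Eq:radius}) by $6/B+2/B^2\leq\delta/2$.

For the ball take $R=\lambda\sqrt n$, where $\lambda=1-\delta/(6n)$. Then $\mu(\|\bx\|\geq R)=1-\lambda^n\geq1-e^{-\delta/6}$. Since $L\leq n/8$, we have $y_0/\lambda-y_0\leq\delta/(24\sqrt L)$, and in particular $y_0/\lambda\leq\sqrt L$. By scaling and (\ref{Eq:hazard}), the part of $C_v$ with $\|\bx\|\leq R$ has measure
\[
\lambda^nF(y_0/\lambda)\geq(1-\delta/6)\,e^{-5\delta/24}F(y_0)\geq(1-\delta/2)F(y_0).
\]

Now choose the rotations independently and uniformly. The probability that a rotated cap contains a fixed point $\bx$ is a non-decreasing function of $\|\bx\|$, and its mean over $\mu$ is $F(y_0)$. By (\ref{Eq:radius}) it is at most $F(y_0)/c_0$ when $\|\bx\|\leq R$. So, given $U_j$, such a point is covered by another copy with probability at most $\beta/c_0$. Therefore
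\[
\mathbf{E}\sum_j\mu(U_j\cap O)\leq JMF(y_0)\,(\delta/2+\beta/c_0).
\]
It suffices to take $\beta_0=c_0\delta/2$ and rotations for which the sum does not exceed its mean.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{Th:main}]
Put $\delta=2^{-r-9}e^{-5\tau}$ and take $\beta_0$ from Proposition~\ref{Prop:copies}. Both are absolute constants. Let
\[
\beta=\beta_0\min(\varepsilon,1/2-\varepsilon),\qquad J=\big\lfloor\beta/(Me^{5\tau}p)\big\rfloor .
\]
By (\ref{Eq:p}), $Mp\leq2^{r+D}e^{-D}$, which tends to zero. So for large $k$ we have $\beta/2\leq JMe^{5\tau}p\leq\beta$, and consequently
\begin{equation}\label{Eq:margin}
\frac{Jp}{2}\cdot\frac{N}{16}\geq8\delta\beta .
\end{equation}
By (\ref{Eq:cap}), Proposition~\ref{Prop:copies} applies. Fix its rotations, and let $C_v^j$, $P_v^j$, $Q_{vw}^j$ be the rotated sets. Within one copy, all the sets $P_v^j$ and $Q_{vw}^j$ are pairwise disjoint. The union $U=\bigcup_jU_j$ has measure at most $\beta$.

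{\em The sets.} Let $W$ be the part of $\Real^n\setminus U$ in which the first coordinate $x_1$ is below some level in $[-\infty,\infty]$. Let $Z$ be the union of the slabs in which $\lfloor x_1/\eta\rfloor$ is even. The level and the width $\eta>0$ will be chosen independently of $b$. Define
\[
\begin{split}
&P=\Big(\bigcup_{j}\bigcup_vP_v^j\Big)\setminus O,\qquad Q_b=\Big(\bigcup_j\bigcup_{vw\in G_b}Q_{vw}^j\Big)\setminus O,\\
&T_b=\Real^n\setminus(W\cup P\cup Q_b),\\
&S_b=W\cup P\cup(T_b\cap Z).
\end{split}
\]
Thus the disjoint regions $W$ and $P$ are labelled positive, $Q_b$ is labelled negative, and the remainder $T_b$ is finely striped. Membership of a point in $S_b$ depends on $b$ only if the point lies in some $Q_{vw}^j\setminus O$ with $v,w$ over the two ends of an edge $e\in E$. In that case it depends on $b_e$ alone. So {\em each query can be answered by reading at most one bit of $b$}.

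{\em Choice of $W$.} The measure $\mu(T_b)$ is a constant plus a sum of $|E|$ terms, each determined by one bit $b_e$. Each term is bounded in absolute value by the measure of all rotated caps over one site, which is at most $\beta/N$. In both ensembles the bits are uniform and pairwise independent. So $\mu(T_b)$ has the same mean in both, and its variance is at most $|E|/N^2\leq\Delta/N$. By Chebyshev's inequality,
\begin{equation}\label{Eq:concentration}
|\mu(T_b)-\mathbf{E}\mu(T_b)|\leq2\delta\beta
\end{equation}
with probability tending to 1 as $k\to\infty$. Consider the number
\[
\theta=\frac{Jp}{2}(M-N)+\frac12\mathbf{E}\mu(T_b).
\]
It depends continuously on $\mu(W)$. For empty $W$ it is at least $(1-\beta)/2\geq\varepsilon$. For $W=\Real^n\setminus U$ it is at most $\beta\leq\varepsilon-2\delta\beta$. Choose $W$ so that $\theta=\varepsilon-2\delta\beta$.

{\em Choice of $\eta$.} For a convex set $C$, the marginal density $\varphi$ of $x_1$ under the restriction of $\mu$ to $C$ is log-concave, hence unimodal, and is bounded by $f(0)$. A shift by $\eta$ interchanges $Z$ and its complement, so
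\[
|\mu(C\cap Z)-\mu(C\setminus Z)|\leq\tfrac12\|\varphi-\varphi(\cdot+\eta)\|_1\leq\eta f(0).
\]
Up to null sets, every $T_b$ is a union of cells of one finite arrangement of hyperplanes, which does not depend on $b$ or $\eta$. For convex $K$, the part of $S_b\triangle K$ in $T_b$ has measure
\[
\mu(T_b\cap Z)+\mu((T_b\cap K)\setminus Z)-\mu(T_b\cap K\cap Z).
\]
Apply the previous inequality to the cells and to their intersections with $K$. For small enough $\eta$, this measure differs from $\mu(T_b)/2$ by at most $\delta\beta$, for all $b$ and all convex $K$. Fix such an $\eta$. Whenever (\ref{Eq:concentration}) holds, $\mu(S_b\triangle K)$ is then within $2\delta\beta$ of
\begin{equation}\label{Eq:error}
\mu(W\setminus K)+\mu(P\setminus K)+\mu(Q_b\cap K)+\tfrac12\mathbf{E}\mu(T_b).
\end{equation}

{\em The planted ensemble.} Let $I$ be an independent set of size $N$ in $G_b$. Let $K$ be the complement of the union of all caps $C_v^j$ with $v\notin I$. By (\ref{Eq:p}) and (\ref{Eq:L}), it is an intersection of at most $JM\leq1/p\leq2e^{5L}\leq k$ half-spaces. It contains $W$ and all the sets $P_v^j\setminus O$ with $v\in I$. It misses $Q_b$, since every edge of $G_b$ has an end outside $I$. So (\ref{Eq:error}) is at most $\theta$, and with probability tending to 1
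\[
\mu(S_b\triangle K)\leq\theta+2\delta\beta=\varepsilon .
\]

{\em The uniform ensemble.} With probability tending to 1, both (\ref{Eq:concentration}) and $\alpha(G_b)\leq15N/16$ hold. Let $K$ be any convex set. Apply Proposition~\ref{Prop:cover} in each copy, which is permitted by Proposition~\ref{Prop:caps}. Removal of $O$ costs at most $\mu(U_j\cap O)$ in the $j$th copy, and outside $O$ the copies are disjoint. Hence
\[
\mu(P\setminus K)+\mu(Q_b\cap K)\geq\frac{Jp}{2}\Big(M-\frac{15N}{16}\Big)-\delta\beta .
\]
By (\ref{Eq:margin}), the quantity (\ref{Eq:error}) is at least $\theta+7\delta\beta$. Therefore
\[
\dist(S_b)\geq\theta+5\delta\beta=\varepsilon+3\delta\beta,
\]
which is at least $\varepsilon'$ if $c\leq3\delta\beta_0$.

{\em Indistinguishability.} Fix the random choices of an algorithm that makes at most $q$ queries. On the sets $S_b$ it is a decision tree that reads at most $q$ bits of $b$. By Proposition~\ref{Prop:ensembles}, a leaf reached after reading $i$ distinct bits has probability $2^{-i}$ in either ensemble. So the probability of acceptance is the same in the two ensembles. For an algorithm with the stated guarantees it would be at least $2/3-o(1)$ in the first and at most $1/3+o(1)$ in the second, which is impossible for large $k$. Finally, $\Delta$ and $a$ are absolute constants, so (\ref{Eq:L}) gives $t=\Omega(\ln k)$. Hence $q\geq k^c$ for a small absolute $c>0$.
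\end{pf}

The largest admissible values of $k$ give the query complexity of tolerant testing.

\begin{col}\label{Col:sharp}
Fix $0<\varepsilon<1/2$ and let $\varepsilon'$ be given by (\ref{Eq:gap}). The least number of queries of an $(\varepsilon,\varepsilon')$-tester for convexity lies between $2^{\Omega(\sqrt n)}$ and $2^{\widetilde O(\sqrt n)}$ for the Gaussian distribution. It lies between $2^{\Omega(n)}$ and $2^{O(n\log n)}$ for the uniform distribution in a ball.
\end{col}

\begin{pf}
The lower bounds follow from Theorem~\ref{Th:main}. The Gaussian upper bound is known: the results of \cite{KOS2008} and \cite{CFSS2017} give a tolerant tester that uses $2^{\widetilde O(\sqrt n)/(\varepsilon'-\varepsilon)^4}$ random examples \citep[Section 1.1]{CDNSW2025}.

For the ball, rescale to radius 1 and take an $\eta$-net of the ball with at most $(3/\eta)^n$ points, where $\eta=(\varepsilon'-\varepsilon)/(40n)$. For a convex subset $K$ of the ball, let $K'$ be the convex hull of the net points within distance $\eta$ of $K$. Each of $K,K'$ lies in the $\eta$-neighbourhood of the other. Steiner's formula and the monotonicity of intrinsic volumes give
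\[
\mu(K\triangle K')\leq2\big((1+\eta)^n-1\big)\leq(\varepsilon'-\varepsilon)/10 .
\]
There are at most $2^{(3/\eta)^n}$ sets $K'$. By Hoeffding's inequality, $O\big((3/\eta)^n/(\varepsilon'-\varepsilon)^2\big)$ random examples estimate all their errors within $(\varepsilon'-\varepsilon)/10$ with probability at least $2/3$. The tester compares the least estimate with $(\varepsilon+\varepsilon')/2$.
\end{pf}

\begin{rem}
The vectors $\bu_v$, the rotations and the stripes are the same for all $b$. The lower bound therefore holds for an algorithm that knows them and has unlimited computing power. The constant $c$ produced by the proof is very small, and we have not tried to optimise it.
\end{rem}

\section{Conclusion}

In high dimension a convex set can include or omit each of exponentially many caps, almost independently of the others. When the caps overlap, finding the best selection is a problem of combinatorial optimisation, and its value cannot be inferred from a small part of the data. Theorem~\ref{Th:main} shows that this difficulty affects a constant fraction of the measure. As a result, estimation of the distance to convexity within a small constant error costs $2^{\widetilde\Theta(\sqrt n)}$ queries in Gaussian space and $2^{\widetilde\Theta(n)}$ queries in a ball, whether the points are random, fixed in advance or chosen adaptively. Several questions are not answered here:
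\begin{itemize}
\item The ratio $\varepsilon'/\varepsilon$ in (\ref{Eq:gap}) is close to 1. We do not know whether the bound persists for every constant ratio.
\item The exponents in Corollary~\ref{Col:sharp} are determined only up to logarithmic factors, and only for a fixed gap $\varepsilon'-\varepsilon$.
\item Proposition~\ref{Prop:cover} holds for all log-concave measures, but the placement of caps uses invariance under rotations. Other distributions require another argument.
\end{itemize}

The theorem also applies to classifiers of moderate size. Tolerant testing of intersections of $k$ half-spaces in Gaussian space needs $k^{\Omega(1)}$ queries as soon as $n\geq\log_2^2k$. The quasi-polynomial dependence on $k$ in the tester of \cite{DMN2021} thus cannot be reduced to $k^{o(1)}$.

Finally, it limits local correction of a classifier. Suppose that a procedure answers membership queries to a convex set $K$, determined by $S$ and a random seed, and that $\mu(S\triangle K)\leq(1+c/2)\dist(S)$ with high probability. Comparison of $K$ with $S$ at a constant number of random points gives a $(1/4,(1+c)/4)$-tester. In Gaussian space, such a procedure must therefore consult $2^{\Omega(\sqrt n)}$ labels of $S$, in the worst case, to classify a single point.

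\begin{thebibliography}{99}

\bibitem[Abam et~al.(2022)]{ALP2022}
Abam, M.A., Lavasani, A.M., Pankratov, D., 2022. Maximum weight convex polytope. arXiv preprint.

\bibitem[Arzhantseva et~al.(2012)]{AGS2012}
Arzhantseva, G., Guentner, E., \v{S}pakula, J., 2012. Coarse non-amenability and coarse embeddings. Geom. Funct. Anal. 22, 22--36.

\bibitem[Bilu and Linial(2006)]{BiluLinial2006}
Bilu, Y., Linial, N., 2006. Lifts, discrepancy and nearly optimal spectral gap. Combinatorica 26, 495--519.

\bibitem[Blum and Hu(2018)]{BlumHu2018}
Blum, A., Hu, L., 2018. Active tolerant testing. In: Proc. COLT.

\bibitem[Bogdanov et~al.(2002)]{BOT2002}
Bogdanov, A., Obata, K., Trevisan, L., 2002. A lower bound for testing 3-colorability in bounded-degree graphs. In: Proc. FOCS.

\bibitem[Chen et~al.(2025)]{CDNSW2025}
Chen, X., De, A., Nadimpalli, S., Servedio, R.A., Waingarten, E., 2025. Lower bounds for convexity testing. In: Proc. SODA. arXiv:2410.17958.

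\bibitem[Chen et~al.(2017)]{CFSS2017}
Chen, X., Freilich, A., Servedio, R.A., Sun, T., 2017. Sample-based high-dimensional convexity testing. In: Proc. APPROX/RANDOM. arXiv:1706.09362.

\bibitem[De et~al.(2021)]{DMN2021}
De, A., Mossel, E., Neeman, J., 2021. Robust testing of low dimensional functions. In: Proc. STOC.

\bibitem[Feige et~al.(1996)]{FGLSS1996}
Feige, U., Goldwasser, S., Lov\'asz, L., Safra, S., Szegedy, M., 1996. Interactive proofs and the hardness of approximating cliques. J. ACM 43, 268--292.

\bibitem[Friedman et~al.(1989)]{FKS1989}
Friedman, J., Kahn, J., Szemer\'edi, E., 1989. On the second eigenvalue of random regular graphs. In: Proc. STOC.

\bibitem[Gorban and Tyukin(2017)]{GorbanTyukin2017}
Gorban, A.N., Tyukin, I.Y., 2017. Stochastic separation theorems. Neural Networks 94, 255--259.

\bibitem[Klivans et~al.(2008)]{KOS2008}
Klivans, A.R., O'Donnell, R., Servedio, R.A., 2008. Learning geometric concepts via Gaussian surface area. In: Proc. FOCS.

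\bibitem[Kong and Valiant(2018)]{KongValiant2018}
Kong, W., Valiant, G., 2018. Estimating learnability in the sublinear data regime. In: Proc. NeurIPS.

\bibitem[Lubotzky et~al.(1988)]{LPS1988}
Lubotzky, A., Phillips, R., Sarnak, P., 1988. Ramanujan graphs. Combinatorica 8, 261--277.

\bibitem[Nazarov(2003)]{Nazarov2003}
Nazarov, F., 2003. On the maximal perimeter of a convex set in $\mathbb{R}^n$ with respect to a Gaussian measure. In: Geometric Aspects of Functional Analysis, Lecture Notes in Math. 1807, 169--187.

\bibitem[Ostrovskii(2012)]{Ostrovskii2012}
Ostrovskii, M.I., 2012. Low-distortion embeddings of graphs with large girth. J. Funct. Anal. 262, 3548--3555.

\bibitem[Parnas et~al.(2006)]{PRR2006}
Parnas, M., Ron, D., Rubinfeld, R., 2006. Tolerant property testing and distance approximation. J. Comput. Syst. Sci. 72, 1012--1042.

\bibitem[Pr\'ekopa(1971)]{Prekopa1971}
Pr\'ekopa, A., 1971. Logarithmic concave measures with application to stochastic programming. Acta Sci. Math. (Szeged) 32, 301--316.

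\bibitem[Rademacher and Vempala(2004)]{RV2004}
Rademacher, L., Vempala, S., 2004. Testing geometric convexity. In: Proc. FSTTCS.

\bibitem[Sipser and Spielman(1996)]{SipserSpielman1996}
Sipser, M., Spielman, D.A., 1996. Expander codes. IEEE Trans. Inf. Theory 42, 1710--1722.

\bibitem[Tanner(1981)]{Tanner1981}
Tanner, R.M., 1981. A recursive approach to low complexity codes. IEEE Trans. Inf. Theory 27, 533--547.

\end{thebibliography}

\end{document}
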